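# The Laws for Merging EX- and BC-Learners

Claude

*Autonomous unpublished manuscript*

**Abstract.** Identification of recursive functions in the limit (EX) and behaviourally correct identification (BC) are not closed under union, yet several learners can often be merged, for instance by a majority vote. A *merging law* states that any $n$ learnable sets give rise to $m$ learnable sets related to them pointwise in a prescribed way. Here all valid merging laws are determined for EX, for EX with anomalies, and for BC, both in the classical model and in uniform learning with respect to a fixed acceptable numbering. The obstructions to merging are the graphs which join each node of a rooted forest to an initial segment of its ancestors: all such graphs for BC, the monotone ones for EX, and their quotients in uniform learning. Hence validity of a law is decidable, and one procedure accounts for all valid laws. It follows that classical EX obeys strictly more laws than classical BC, and that uniform learners lose a law whenever the admitted size of the classes to be learned grows by one.

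## 1 Introduction

In Gold's model of identification in the limit [10], called EX, a learner reads the values of a recursive function and has to converge to a program for it. In behaviourally correct learning [6], called BC, its programs only have to be correct from some point on. An early discovery about these criteria was that two learnable classes may have an unlearnable union [6, 7]. So two learners cannot always be merged into one.

Under additional assumptions merging is possible. If each function of a class is learned by at least $r$ out of $n$ learners, then the class is a union of $\lfloor n/r\rfloor$ learnable classes, and this number is optimal. The result is the same for EX and for BC [15, 16, 19]. Three classes whose pairwise unions are in EX have their whole union in EX [2]. Rules of this kind were worked out for mind change and anomaly bounds in [3] and for teams in [20]. Teams whose members play different roles are studied in [4, 5], and for finite identification their comparison is reduced to a game in [1]. Classes which can be added to every learnable class are the subject of [12].

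Zilles [21] carried the question over to *uniform* learning [13]. There a meta-learner receives a description of a class and has to learn the class described. She gave sufficient conditions for merging two meta-learners, showed that merging can fail even for descriptions of singleton classes, and used unions to separate inference criteria. Her stated motive was to understand the structure of learnable classes by finding out which unions remain learnable.

These results establish or refute particular rules. The present paper determines all rules of the following form. Given $n$ learnable sets, $m$ learnable sets are wanted, and a finite table says which of the new sets a point may belong to, depending on which of the old sets it belongs to. Closure under union, majority voting and inclusions between teams are special cases.

The answer is given in terms of *patterns*. A finite graph is a pattern if its vertices can be represented by infinite sets such that pairwise non-adjacent sets can be learned together, while no learner copes with infinite parts of two adjacent sets. The results are as follows.

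1. The patterns of BC are exactly the graphs which join each node of a rooted forest to an initial segment of its ancestors. The patterns of EX are exactly those in which these segments never shrink along a branch.
2. A law is valid iff it is valid in all patterns. This can be tested on one explicit finite graph, and every valid law is realized by the same effective procedure.
3. Every law of BC is a law of EX, but a graph on seven vertices refutes the converse. Any fixed bound on anomalies gives the laws of EX, whereas permitting finitely many anomalies gives those of BC.
4. For uniform learning of classes with at most $k$ elements, the patterns arise from the classical ones by identifying groups of at most $k$ pairwise non-adjacent vertices. For $k=1$ the classical laws hold, and each increase of $k$ destroys a law.

Thus the agreement of EX and BC in the theory of teams does not extend to unions in general. The classification also explains that agreement: the team results use only that conflicts form a partial order (Corollary 1).

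The merging procedure combines a case distinction in the limit, as in [21, Proposition 3], with the amalgamation of programs known from [8, 15]. Forests enter because $\Sigma_2$ events can be ordered by their least witnesses, which is also how they arise in Selivanov's hierarchies of partitions [18]. The main work is the converse, a priority construction which realizes all conflicts of a forest simultaneously. Its tentative function values resemble the anomaly markers of [8].

Of the three uniform models in [21], only the one with a fixed acceptable hypothesis space is treated. Consistency, mind change bounds and BC with anomalies are not considered.

## 2 Preliminaries

Notation follows [21], and [17] serves as a reference for recursion theory. $\mathcal P$ and $\mathcal R$ are the sets of partial-recursive and of recursive functions. $\tau$ is an acceptable numbering of the one-place functions in $\mathcal P$, and $(\varphi^b)_{b\in\mathbb N}$ is an acceptable numbering of the two-place ones. The *recursive core* described by $b$ is $\mathcal R_b=\{\varphi^b_i\mid i\in\mathbb N\}\cap\mathcal R$. Furthermore $f[n]=(f(0),\dots,f(n))$, the relation $=^*$ is equality on all but finitely many arguments, and $\underline n=\{1,\dots,n\}$. Graphs are finite, undirected and loop-free. A set of vertices is *independent* if it contains no edge.

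**Definition 1.** *Let $f\in\mathcal R$ and let $M\in\mathcal P$ be defined on all $f[n]$.*

1. *For $a\in\mathbb N$, $M$ $\mathrm{EX}^a$-learns $f$ iff $M(f[n])$ converges to some $j$ such that $\tau_j(x)$ is undefined or different from $f(x)$ for at most $a$ arguments $x$, called anomalies. For $\mathrm{EX}^*$ any finite number of anomalies is allowed.*
2. *$M$ $\mathrm{BC}$-learns $f$ iff $\tau_{M(f[n])}=f$ for almost all $n$.*

*Each criterion also denotes the family of all $U\subseteq\mathcal R$ whose members are learned by a single $M$.*

Let $\mathrm{EX}=\mathrm{EX}^0$ and $\mathcal I=\{\mathrm{EX}^a\mid a\in\mathbb N\}\cup\{\mathrm{EX}^*,\mathrm{BC}\}$. The criteria $\mathrm{EX}^a$ with $a\in\mathbb N$ are called *bounded*. It is well known that $\mathrm{EX}\subseteq\mathrm{EX}^a\subseteq\mathrm{EX}^*\subseteq\mathrm{BC}$ and that total learners suffice for each of these criteria, see [8].

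A class $C\subseteq\mathcal R$ is $\Sigma_2$ if some recursive predicate $Q$ satisfies $f\in C\iff\exists y\,\forall n\,Q(y,f[n])$ for all $f\in\mathcal R$.

**Proposition 1.** *Let finitely many $\Sigma_2$ classes $C_j$ be indexed by the letters of an alphabet. There is a recursive function $\mathrm{guess}$ with the following property. For each $f\in\mathcal R$ some word $\pi(f)$, which lists without repetition exactly the letters $j$ with $f\in C_j$, is a prefix of $\mathrm{guess}(f[n])$ for almost all $n$.*

*Proof.* Let $Q_j$ define $C_j$. Let $y_j(n)$ be the least $y<n$ with $Q_j(y,f[m])$ for all $m\le n$, and $y_j(n)=n$ if there is none. Then $y_j(n)$ is eventually constant if $f\in C_j$, and tends to infinity otherwise. Let $\mathrm{guess}(f[n])$ list all letters by increasing $y_j(n)$, breaking ties alphabetically. □

**Definition 2.** *Let $M\in\mathcal R$ and $f\in\mathcal R$. For $\mathrm{EX}^a$ and $\mathrm{EX}^*$, $M$ is safe on $f$ iff it converges on $f$ to some $j$ such that $\tau_j(x)$ is defined and different from $f(x)$ for only finitely many $x$. For $\mathrm{BC}$, $M$ is safe on $f$ iff $\tau_{M(f[n])}$ is a subfunction of $f$ for almost all $n$.*

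A learner is safe on every function it learns, and the functions on which it is safe form a $\Sigma_2$ class. For a bounded criterion $\mathrm{EX}^a$, call $M$ *wrong* on $f$ if it converges to a program with more than $a$ anomalies. This condition is $\Sigma_2$ as well; a witness consists of a point of convergence and $a+1$ anomalies. Moreover, $M$ $\mathrm{EX}^a$-learns $f$ iff it is safe and not wrong on $f$.

**Proposition 2.** *Let $I\in\mathcal I$. From finitely many total learners one can effectively construct a total learner, their amalgam, which $I$-learns every $f$ on which all of them are safe and which at least one of them $I$-learns.*

*Proof.* On input $f[n]$ let $P$ be the set of current hypotheses. Form the table of all pairs $(x,f(x))$, $x\le n$, such that some program in $P$ returns a value different from $f(x)$ on $x$ within $n$ steps. Output a canonical program which follows the table where it applies and otherwise returns the first value found by running the programs in $P$ in parallel.

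For BC, almost all of these outputs compute $f$. For the other criteria both $P$ and the table converge. The final program then computes a subfunction of $f$ whose domain includes the domain of every program in $P$. □

A *forest* is a finite partial order $(F,\sqsubseteq)$ in which the predecessors of each node form a chain. Roots are at the bottom.

**Definition 3.** *A conflict relation on a forest is a relation $\prec$ contained in $\sqsubset$ such that*

$$u'\sqsubseteq u\prec w\ \Longrightarrow\ u'\prec w. \tag{D}$$

*It is monotone iff in addition*

$$u\prec w\sqsubseteq w'\ \Longrightarrow\ u\prec w'. \tag{U}$$

*The graph on $F$ with the edges $\{u,w\}$, $u\prec w$, is called an ancestor graph, or a monotone ancestor graph, respectively.*

By (D), $\prec$ is a strict partial order. If the forest is a chain, the two kinds of relations are the interval orders and the semiorders, cf. [9].

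**Proposition 3.** *Let $\prec$ be a (monotone) conflict relation on $F$ and let $h$ map a finite set $V$ to $F$. Then $h(u)\prec h(w)$ defines a (monotone) conflict relation on a forest with node set $V$.*

*Proof.* Place $u$ below $w$ if $h(u)\sqsubset h(w)$, and order each fibre of $h$ linearly. This gives a forest on which $h$ is order-preserving, so (D) and (U) are inherited. □

In particular, both kinds of graphs are closed under induced subgraphs. They are clearly closed under disjoint unions.

**Definition 4.** *Let $1\le k\le\infty$. A graph $G$ is a $k$-quotient of a graph $H$ iff there is a surjection $h:V(H)\to V(G)$, with independent fibres of at most $k$ elements, such that the edges of $G$ are exactly the images of the edges of $H$. For bounded $I$, $\mathcal G_k(I)$ is the class of $k$-quotients of monotone ancestor graphs. For $I\in\{\mathrm{EX}^*,\mathrm{BC}\}$ it is the class of $k$-quotients of ancestor graphs.*

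Restricting $H$ to some of the fibres shows that $\mathcal G_k(I)$ is closed under induced subgraphs.

## 3 The Uniform Learning Model and Merging Laws

The following definition is taken from [21], with anomalies added.

**Definition 5.** *Let $I\in\mathcal I$ and $1\le k\le\infty$. A two-place $S\in\mathcal P$ succeeds on a description $b$ iff $\lambda x.S(b,x)$ $I$-learns every $f\in\mathcal R_b$. The family $\mathrm{suit}_\tau(J^k,I)$ consists of all $B\subseteq\mathbb N$ such that $\operatorname{card}\mathcal R_b\le k$ for all $b\in B$ and a single $S$ succeeds on all $b\in B$.*

For $k=\infty$ the size is not restricted, and the family is $\mathrm{suit}_\tau(I,I)$ in the notation of [21].

A *system* is a non-empty family $\mathcal K$ of sets which is closed under subsets. The *learning systems of type $(I,k)$* are $\mathrm{suit}_\tau(J^k,I)$ and, if $k=1$, also the classical family $I$. A graph is regarded as the system of its independent sets.

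Both kinds of learning systems can be handled together. In the classical case put $\mathrm{Fun}(f)=\{f\}$. In the uniform case put $\mathrm{Fun}(b)=\{bf\mid f\in\mathcal R_b\}$, where $bf$ has the values $b,f(0),f(1),\dots$ Programs for $f$ and for $bf$ can be translated into each other. So a set $A$ of recursive functions, or of descriptions of cores of size at most $k$, satisfies

$$A\in\mathcal K\iff\textstyle\bigcup_{x\in A}\mathrm{Fun}(x)\in I. \tag{1}$$

**Definition 6.** *A merging law is a triple $(n,m,\Lambda)$, where $\Lambda$ is a set of pairs $(s,t)$ with $s\subseteq\underline n$ and $t\subseteq\underline m$. It is valid in a system $\mathcal K$ iff for all $A_1,\dots,A_n\in\mathcal K$ there are $B_1,\dots,B_m\in\mathcal K$ such that*

$$(\{i\mid x\in A_i\},\{j\mid x\in B_j\})\in\Lambda\quad\text{for all }x\in A_1\cup\dots\cup A_n .$$

*Example 1.* Let $\Lambda$ consist of the pairs satisfying "if $\operatorname{card}s\ge r$, then $\operatorname{card}t\ge r'$". The law says that $n$ learners of which $r$ succeed can be replaced by $m$ learners of which $r'$ succeed. For $(r,n,r',m)=(1,2,1,1)$ this is closure under union, and for $(2,3,1,1)$ it is the majority law. Other success conditions on the two sides give the inclusions between asymmetric teams. A general law may impose many such demands on the same new learners at once.

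**Definition 7.** *A graph $G$ is a pattern of a system $\mathcal K$ iff there are pairwise disjoint infinite sets $C_v$, $v\in V(G)$, such that*

- (P1) *$\bigcup_{v\in Y}C_v\in\mathcal K$ for every independent set $Y$,*
- (P2) *if $u$ and $v$ are adjacent, no member of $\mathcal K$ has infinite intersection with both $C_u$ and $C_v$.*

If (P2) only demanded $C_u\cup C_v\notin\mathcal K$, every graph would occur in EX and in BC, since one could put a separately tagged counterexample to closure under union on each edge. Condition (P2) asks for conflicts which cannot be taken apart by splitting the sets.

**Proposition 4.** *A law valid in a system is valid in each of its patterns.*

*Proof.* Let $A_1,\dots,A_n$ be independent in the pattern. Apply the law to the sets $\bigcup_{v\in A_i}C_v$, which belong to the system by (P1), and obtain $B'_1,\dots,B'_m$. For each vertex $v$ choose $t(v)$ such that $\{j\mid x\in B'_j\}=t(v)$ for infinitely many $x\in C_v$. The sets $B_j=\{v\mid j\in t(v)\}$ are independent by (P2), and they satisfy the law. □

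## 4 Results on Unions of Learnable Sets

The first theorem supplies the merging procedure. Any $n$ learners cut their domain into finitely many pieces, and a graph in $\mathcal G_k(I)$ says which pieces are guaranteed to be learnable together.

**Theorem 1.** *Let $\mathcal K$ be a learning system of type $(I,k)$. From $n\ge1$ one can compute a graph $\Gamma_n\in\mathcal G_k(I)$ and non-empty sets $s(\gamma)\subseteq\underline n$ for its vertices $\gamma$ such that the following holds.*

1. *If $\gamma$ and $\gamma'$ are adjacent, then $s(\gamma)\cap s(\gamma')=\emptyset$.*
2. *For all $A_1,\dots,A_n\in\mathcal K$ there is a map $c:\bigcup_iA_i\to V(\Gamma_n)$ such that $s(c(x))=\{i\mid x\in A_i\}$ for all $x$, and $c^{-1}(Y)\in\mathcal K$ for every independent set $Y$.*

*Proof.* First a graph for single functions is defined, and then $\Gamma_n$ is derived from it.

*Definition of $\Gamma_n$.* Use the letters $i^+$ for $i\in\underline n$ and, if $I$ is bounded, also the letters $i^-$. For a word $\pi$ without repetitions let $\pi^+=\{i\mid i^+\text{ occurs in }\pi\}$, and define $\pi^-$ likewise. A *cell* is a pair $(\pi,r)$ with $\emptyset\ne r\subseteq\pi^+$. If $I$ is bounded, it is also required that $r=\pi^+\setminus\pi^-$.

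The cells form a forest: $(\pi,r)$ lies below $(\pi',r')$ if $\pi$ is a proper prefix of $\pi'$, and cells with the same word are ordered linearly. Put

$$(\pi,r)\prec(\pi',r')\iff\pi\text{ is a prefix of }\pi'\text{ and }\pi^+\cap r'=\emptyset .$$

Such a prefix is necessarily proper, and (D) is immediate. Adjacent cells have disjoint second components.

For bounded $I$ also (U) holds. Let $(\pi_1,r_1)\prec(\pi_2,r_2)\sqsubseteq(\pi_3,r_3)$. An element of $\pi_1^+\cap r_3$ would lie in $\pi_2^+$ and outside $\pi_3^-\supseteq\pi_2^-$. It would thus belong to $\pi_1^+\cap r_2$, which is empty.

The vertices of $\Gamma_n$ are the pairs $\gamma=(s,Z)$, where $\emptyset\ne s\subseteq\underline n$ and $Z$ is a set of at most $k$ cells whose second components all include $s$. Put $s(\gamma)=s$. Join $(s,Z)$ and $(s',Z')$ iff some cell of $Z$ is adjacent to some cell of $Z'$. *End definition of $\Gamma_n$.*

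Each such $Z$ is independent, and the first assertion holds. To see that $\Gamma_n\in\mathcal G_k(I)$, take a node $(\gamma,z)$ for each $\gamma=(s,Z)$ and $z\in Z$, and apply Proposition 3 to the map $(\gamma,z)\mapsto z$. Add an isolated node for each $\gamma$ with $Z=\emptyset$. Then $\Gamma_n$ is a $k$-quotient of the resulting graph.

For the second assertion use (1) to choose total learners $M_i$ for $\bigcup_{x\in A_i}\mathrm{Fun}(x)$. Apply Proposition 1, with $i^+$ standing for "$M_i$ is safe" and $i^-$ for "$M_i$ is wrong". To a function $f$ learned by some $M_i$ assign the cell $(\pi(f),\{i\mid M_i\text{ learns }f\})$.

*Claim.* If $Y'$ is an independent set of cells, the functions with cells in $Y'$ form a class in $I$.

Let $W$ be the set of prefix-minimal words among the words of the cells in $Y'$. On input $f[n']$ the new learner looks for a word $\rho\in W$ which is a prefix of $\mathrm{guess}(f[n'])$. There is at most one. If it exists, the learner follows the amalgam of the $M_i$ with $i\in\rho^+$. Otherwise it returns 0.

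Suppose $f$ has the cell $(\pi,r)\in Y'$. Exactly one $\rho\in W$ is a prefix of $\pi$, and this word is selected on almost all inputs $f[n']$. All $M_i$ with $i\in\rho^+$ are safe on $f$. Some cell of $Y'$ has the word $\rho$, and by independence it is not in the relation $\prec$ to $(\pi,r)$. Hence $\rho^+\cap r\ne\emptyset$, so one of these $M_i$ learns $f$. Proposition 2 proves the claim.

Now let $c(x)=(\{i\mid x\in A_i\},Z_x)$, where $Z_x$ is the set of cells of the functions in $\mathrm{Fun}(x)$. This is a vertex of $\Gamma_n$. If $Y$ is independent in $\Gamma_n$, then the union of all $Z$ with $(s,Z)\in Y$ is an independent set of cells. The claim and (1) give $c^{-1}(Y)\in\mathcal K$. □

This procedure decides what to amalgamate solely from the order in which the given learners become safe or wrong. The next theorem shows that no other method can establish additional laws.

**Theorem 2.** *Every graph in $\mathcal G_k(I)$ is a pattern of every learning system of type $(I,k)$. The sets $C_v$ can be chosen such that* (P2) *holds even with $\mathrm{BC}$ in place of $I$.*

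*Proof.* Let $G$ be a $k$-quotient, via $h$, of the graph of $(F,\sqsubseteq,\prec)$, where $\prec$ is monotone if $I$ is bounded. Add to $F$ a new least node, the root, and put it in the relation $\prec$ to all other nodes. This preserves (D) and (U). The map $h$ is left undefined on the root. Identify the nodes with natural numbers.

*Definition of classes $U_v$.* The *label* of a position $x\ge1$ in a function $f$ is $\lfloor f(x)/2\rfloor$. Say that $f$ *settles at* $v$ if almost all labels are nodes $w\sqsupseteq v$ and infinitely many labels equal $v$. Let $U_v$ consist of all $f\in\mathcal R$ which settle at $v$ and satisfy

$$\varphi^{f(0)}_u=^*f\quad\text{for all }u\sqsubseteq v\text{ with }u\not\prec v. \tag{2}$$

If $I$ is bounded, the functions $\varphi^{f(0)}_u$ in (2) are also required to be total. *End definition of $U_v$.*

A function settles at no more than one node, so these classes are pairwise disjoint.

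*Claim 1.* If $Y\subseteq F$ is independent, then $\bigcup_{v\in Y}U_v\in I$.

Let $f\in U_v$ with $v\in Y$. Exactly one minimal element $u$ of $Y$ satisfies $u\sqsubseteq v$, and $u\not\prec v$ by independence. Almost all labels of $f$ lie at or above $u$, and hence at or above no other minimal element of $Y$. So a learner can find $u$ in the limit and converge to a program for $\varphi^{f(0)}_u$. By (2) this is $\mathrm{EX}^*$-learning. If the program is total, each of its finitely many errors is eventually observed and can be patched, which gives EX-learning. This proves Claim 1.

A learner $M\in\mathcal P$ *hits* $f$ at $y\ge1$ if $\tau_{M(f[y-1])}(y)$ is defined and equals $f(y)$. It *misses* $f$ at $y$ if this value is defined and differs from $f(y)$. It *survives* on $f\in U_v$ if it hits $f$ at infinitely many positions with label $v$ and misses $f$ only finitely often. A learner which BC-learns $f$ survives on $f$.

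*Claim 2.* For all $M_1,\dots,M_q\in\mathcal P$ and $N\in\mathbb N$ there are functions $f_v\in U_v$, $v\in F$, with $f_v(0)\ge N$, such that no $M_e$ survives on both $f_u$ and $f_w$ if $u\prec w$.

An *item* is a pair $(e,w)\in\underline q\times F$. A *solution at $v$* is a family $(f_w)_{w\sqsupseteq v}$ which meets the demands of Claim 2 on the subtree with root $v$. Its *trace* is the set of items $(e,w)$, $w\sqsupseteq v$, such that $M_e$ survives on $f_w$. Let $\mathcal T_v$ be the set of traces of all solutions at $v$.

The sets $\mathcal T_v$ are finite, possibly empty, and defined without reference to the construction below. So they can be built into its program as a finite table. It has to be shown that there is a solution at the root.

*Construction with parameter $p$.* The construction defines values $g(0)=p,g(1),g(2),\dots$ and may later alter some of them. It keeps a *current path* from the root to a leaf. Each node on this path is in the course of a *visit*, and each inner node $u$ on it has a *store* $K_u$ of items. The children of every node are ordered cyclically, with a distinguished first child.

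To *restart above $u$ with the child $c$* means the following. The visits of all nodes strictly above $u$ on the path end. The path is continued from $u$ through $c$ and then through first children to a leaf. The nodes of this new part begin new visits with empty stores. The visit of $u$ itself continues.

In stage 0 the path runs through first children, and all its nodes begin visits with empty stores.

*Stage $x\ge1$.* An item $(e,w)$ is *available*, with *witness* $y<x$, if

- $w$ is on the current path,
- position $y$ received the label $w$ during the current visit of $w$, and
- $x$ steps of computation show that $M_e$ hits the current $g$ at $y$.

An inner node $u$ on the path, with child $c$ on the path, *requires attention* if

- (i) $K_u$ includes a member of $\mathcal T_c$ as a subset, or
- (ii) some available item $(e,w)$ with $w\sqsupset u$ is not in $K_u$.

If no node requires attention, let $g(x)=2\ell$, where $\ell$ is the leaf of the path. Otherwise the lowest such node $u$ *acts*, and $g(x)=2u$. The action is as follows.

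If (i) holds, empty $K_u$ and restart above $u$ with the child following $c$. If (i) fails, take the least item $(e,w)$ as in (ii) and its least witness $y$, and put the item into $K_u$. If moreover $u\prec w$, alter $g(y)$ from $2w$ to $2w+1$. Whether or not a value was altered, restart above $u$ with the same child $c$. *End stage $x$.*

A value can be altered only in the stage which ends the visit during which it was labelled. So it is altered at most once, and $g$ converges pointwise to a total function $f$. Labels never change.

For $u\in F$ define $\psi^p_u(0)=p$. To compute $\psi^p_u(x)$ for $x\ge1$, find the label $w$ of $x$. If $u\not\prec w$, return $2w$. If $u\prec w$, wait for the stage which ends the visit of $w$ during which $x$ was labelled, and return the value $g(x)$ after that stage. For $u\notin F$ let $\psi^p_u$ be empty. By the recursion theorem, which provides arbitrarily large fixed points, choose $p\ge N$ with $\varphi^p=\psi^p$. *End construction.*

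The nodes having a visit which never ends form a path starting at the root. Let $v$ be its top node, and let $x_0$ be the stage in which the last visit of $v$ begins. After stage $x_0$ no node strictly below $v$ acts. If $v$ is a leaf, all later labels equal $v$. Otherwise $v$ acts infinitely often, since no child of $v$ has an unending visit. In both cases all positions $x>x_0$ have labels $w\sqsupseteq v$, and $f$ settles at $v$. Three properties remain to be verified.

*Property 1. $f\in U_v$.*

Let $u\sqsubseteq v$ with $u\not\prec v$, and let $x>x_0$ have the label $w$. If $u\not\prec w$, then by (D) no $u'\sqsupseteq v$ satisfies $u'\prec w$, so $g(x)$ is never altered. If $u\prec w$, then $w\ne v$. Hence $w\sqsupset v$ and every visit of $w$ ends. In both cases $\psi^p_u(x)=f(x)$. This proves (2), and the case $u=v$ shows that $f$ is recursive.

A value $\psi^p_u(x)$ can be undefined only if the label $w$ of $x$ satisfies $u\prec w$ and has an unending visit. Then $u\prec w\sqsubseteq v$, which under (U) contradicts $u\not\prec v$. So $\psi^p_u$ is total if $I$ is bounded.

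*Property 2. There is a solution at $v$ whose trace contains only items available at infinitely many stages.*

Suppose first that $v$ is an inner node. Each of its actions of type (ii) enlarges $K_v$, so infinitely many of its actions are of type (i). These run cyclically through the children. Hence for each child $c$ there is some $T_c\in\mathcal T_c$ which is included in $K_v$ at infinitely many actions of type (i). Since $K_v$ is emptied each time, every item of $T_c$ is put into $K_v$ infinitely often. In particular it is available at infinitely many stages.

Choose a solution with trace $T_c$ at each child $c$, and add $f_v=f$. If $v$ is a leaf, take just $f_v=f$. Only the conflicts $v\prec w$ have to be checked.

So let $v\prec w$ and let $M_e$ survive on $f_w$. Then $(e,w)\in T_c$ for some child $c$. Whenever $v$ stores this item in a stage $x>x_0$, it turns a hit of $M_e$ at some $y<x$ into a miss. Later actions are taken by nodes at or above $v$. They alter only positions labelled during visits which began in stage $x$ or later, and these positions exceed $x$. So the miss is permanent. Different stages use different positions $y$, hence $M_e$ misses $f$ infinitely often and does not survive on it. The family is therefore a solution at $v$.

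The remaining items of its trace are the pairs $(e,v)$ such that $M_e$ survives on $f$. Such an $M_e$ hits $f$ at some position $y>x_0$ with label $v$. Then $(e,v)$ is available at almost all stages.

*Property 3. $v$ is the root.*

Otherwise let $u$ be the parent of $v$. After stage $x_0$ the store $K_u$ is constant, and $u$ never requires attention, since otherwise $u$ or a lower node would act. As (ii) fails, $K_u$ includes the trace from Property 2. This trace belongs to $\mathcal T_v$, so $u$ requires attention by (i), a contradiction.

Properties 2 and 3 prove Claim 2. For the uniform systems the functions must still be given descriptions which do not help the learners.

*Claim 3.* For every $N$ there are functions $f_z\in U_z$ with $f_z(0)\ge N$, $z\in F$, and descriptions $b_v$, $v\in V(G)$, such that $\mathcal R_{b_v}=\{f_z\mid h(z)=v\}$ and no meta-learner $\varphi^e$ with $e\le N$ BC-succeeds on the descriptions of two adjacent vertices.

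Let $L=\operatorname{card}V(G)\cdot2^{(N+1)\operatorname{card}F}$. For $d=(d_1,\dots,d_L)\in\mathbb N^L$ consider the learners $M_{e,j}=\lambda x.\varphi^e(d_j,x)$, where $e\le N$ and $j\in\underline L$.

The condition $\tau_i\in U_z$ is $\Sigma_3$ in $i$. For such $i$, survival of a given learner on $\tau_i$ is a Boolean combination of $\Pi_2$ conditions. Hence the following procedure can be run on input $d$ with the oracle $\emptyset''$, and by Claim 2 it always halts.

1. Search for $\tau$-indices $i_z$ of functions $f_z$ which satisfy Claim 2 for $N$ and the learners $M_{e,j}$.
2. Give each $j\in\underline L$ the colour $\{(e,z)\mid M_{e,j}\text{ survives on }f_z\}$.
3. Choose distinct numbers $j_v$, $v\in V(G)$, of the same colour. They exist by the choice of $L$.
4. Put $E_{j_v}(d)=\{i_z\mid h(z)=v\}$, and $E_j(d)=\emptyset$ for all other $j$.

Thus some recursive predicate $Q$ satisfies

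$$i\in E_j(d)\iff\exists y\,\forall x\,\exists t\ Q(d,j,i,y,x,t).$$

Define $\eta^{d,j}_{\langle i,y\rangle}(x)=\tau_i(x)$ if $\exists t\,Q(d,j,i,y,x,t)$, and leave it undefined otherwise. The total functions in the numbering $\eta^{d,j}$ are exactly the $\tau_i$ with $i\in E_j(d)$. By the $L$-fold recursion theorem there is a tuple $d$ with $\varphi^{d_j}=\eta^{d,j}$ for all $j$. Put $b_v=d_{j_v}$.

Suppose $\varphi^e$, $e\le N$, BC-succeeds on $b_u$ and $b_v$ for adjacent $u,v$. Choose adjacent nodes $z,z'$ with $h(z)=u$ and $h(z')=v$. Then $M_{e,j_u}$ survives on $f_z$ and $M_{e,j_v}$ survives on $f_{z'}$. Since $j_u$ and $j_v$ have the same colour, $M_{e,j_u}$ survives on both functions. This contradicts step 1 and proves Claim 3.

*Definition of the sets $C_v$.* In the uniform case let $x^N_v$ be the description $b_v$ obtained from Claim 3 for $N$. In the classical case $h$ is injective. There let $x^N_v$ be the function $f_{h^{-1}(v)}$ obtained from Claim 2 for $N$ and the learners $\tau_0,\dots,\tau_N$.

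By compactness there is an infinite set $D\subseteq\mathbb N$ such that, for all $e$ and $v$, the truth value of "the $e$-th learner BC-succeeds on $x^N_v$" is the same for almost all $N\in D$. Let $C_v=\{x^N_v\mid N\in D\}$. *End definition of $C_v$.*

These sets are infinite because of the bounds $f_z(0)\ge N$, and disjoint because the $U_z$ are. If $Y$ is independent in $G$, then so is $h^{-1}(Y)$ in $F$. Hence Claim 1 gives (P1); a meta-learner simply ignores the description.

Finally let $u,v$ be adjacent. For no $N\ge e$ does the $e$-th learner BC-succeed on both $x^N_u$ and $x^N_v$. By the choice of $D$ it therefore succeeds on only finitely many elements of one of the sets $C_u,C_v$. This is (P2) for BC, and hence for $I$. □

Together the two theorems give the classification.

**Theorem 3.** *Let $I\in\mathcal I$ and $1\le k\le\infty$, and let $\mathcal K$ be a learning system of type $(I,k)$.*

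1. *For a law $(n,m,\Lambda)$ the following are equivalent. In particular, validity in $\mathcal K$ is decidable.*
   - (a) *The law is valid in $\mathcal K$.*
   - (b) *The law is valid in every graph in $\mathcal G_k(I)$.*
   - (c) *$\Gamma_n$ has independent sets $Y_1,\dots,Y_m$ with $(s(\gamma),\{j\mid\gamma\in Y_j\})\in\Lambda$ for all vertices $\gamma$.*
2. *For every graph $G\notin\mathcal G_k(I)$ some law is valid in $\mathcal K$ but not in $G$.*
3. *The patterns of $\mathcal K$ are exactly the graphs in $\mathcal G_k(I)$.*

*Proof.* 1. Theorem 2 and Proposition 4 show that (a) implies (b). Applying the law to the independent sets $\{\gamma\mid i\in s(\gamma)\}$ of $\Gamma_n$ shows that (b) implies (c). If (c) holds, the sets $B_j=c^{-1}(Y_j)$ from Theorem 1 give (a).

2. Let $A_1,\dots,A_n$ list all independent sets of $G$, and let $Y_1,\dots,Y_m$ list all independent sets of $\Gamma_n$. Put

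$$\Lambda=\{(s(\gamma),\{j\mid\gamma\in Y_j\})\mid\gamma\in V(\Gamma_n)\}.$$

By (c) this law is valid in $\mathcal K$. Assume it is valid in $G$. Then there are independent sets $B_j$ of $G$ and vertices $\gamma_v$ of $\Gamma_n$ such that $s(\gamma_v)=\{i\mid v\in A_i\}$, and $v\in B_j$ iff $\gamma_v\in Y_j$.

The map $v\mapsto\gamma_v$ is injective, because all singletons occur among the $A_i$. If $u,v$ are not adjacent, they lie in a common $A_i$, so $\gamma_u,\gamma_v$ are not adjacent. If $\gamma_u,\gamma_v$ are not adjacent, they lie in a common $Y_j$, so $u,v$ lie in $B_j$ and are not adjacent. Hence $G$ is isomorphic to an induced subgraph of $\Gamma_n$ and belongs to $\mathcal G_k(I)$, a contradiction.

3. One inclusion is Theorem 2. The other follows from part 2 and Proposition 4. □

Definition 6 asks only for the existence of the new learners. By (c), whenever a law is valid they can be computed from the old ones by the procedure of Theorem 1.

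It is asked in [21] whether a union may become learnable under a weaker criterion. For laws, and within $\mathcal I$, weakening never helps. If the $A_i$ are taken from a system of type $(I,k)$ and the $B_j$ only have to be BC-learnable, no additional law becomes valid. Indeed, the proof of Proposition 4 applies only (P2) to the new sets, and Theorem 2 provides (P2) for BC.

The transitivity of $\prec$ already yields the known team results and some further laws.

**Corollary 1.** *Let $I\in\mathcal I$ and let $\mathcal K$ be $I$ or $\mathrm{suit}_\tau(J^1,I)$.*

1. *Assign a number $d(s)\in\mathbb N$ to each non-empty $s\subseteq\underline n$. The law "$\operatorname{card}t\ge d(s)$" is valid in $\mathcal K$ iff $m\ge d(s_1)+\dots+d(s_l)$ for all pairwise disjoint non-empty $s_1,\dots,s_l\subseteq\underline n$.*
2. *Let $U$ and $V$ be unions of $p$ and $q$ members of $\mathcal K$, where $p+q\le2l$. Then there are $U'$ and $V'$, each a union of $l$ members of $\mathcal K$, with $U'\cup V'=U\cup V$ and $U'\cap V'=U\cap V$.*

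*Proof.* Consider an ancestor graph with weights $w(v)\in\mathbb N$, and use the layering of [14]. Let $\lambda(v)$ be the greatest weight of a possibly empty $\prec$-chain strictly below $v$, and put $t(v)=\{\lambda(v)+1,\dots,\lambda(v)+w(v)\}$. If $u\prec v$, then $\lambda(v)\ge\lambda(u)+w(u)$. So the sets $B_j=\{v\mid j\in t(v)\}$ are independent, and $B_j$ is empty if $j$ exceeds the greatest weight of a chain. A chain meets each given independent set $A_i$ at most once.

For part 1 give $v$ the weight $d(\{i\mid v\in A_i\})$, with $d(\emptyset)=0$. If the stated bound holds, every chain has weight at most $m$, and Theorem 3 applies. Conversely, take the complete graph on the vertices $s_1,\dots,s_l$, which is a monotone ancestor graph, and let $A_i$ consist of the vertices containing $i$. Each $B_j$ contains at most one vertex, so the bound is necessary.

For part 2 let $w(v)$ count how many of the two unions contain $v$. Every chain has weight at most $p+q$. By Theorem 3 there are thus $B_1,\dots,B_{2l}\in\mathcal K$, without loss of generality contained in $U\cup V$, such that each point of $U\cap V$ lies in two consecutive $B_j$ and each other point of $U\cup V$ lies in exactly one. Let $U'$ be the union over odd $j$ and $V'$ the union over even $j$. □

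Taking $d(s)=1$ for $\operatorname{card}s\ge r$ and $d(s)=0$ otherwise recovers the bound $\lfloor n/r\rfloor$ of [16, 19].

Part 2 is a law of diminishing returns, analogous to the concavity theorem for unions of antichains in [11]. Let $\mu$ be a finitely additive probability on all subsets of $\mathcal R$, and let $\mu_l$ be the supremum of $\mu$ over unions of $l$ classes in $I$. Then $\mu_{l-1}+\mu_{l+1}\le2\mu_l$ for all $l\ge1$.

## 5 Separations of Learning Models by Merging Laws

Corollary 1 does not distinguish between the criteria. Condition (U) does.

**Theorem 4.** *The families $\mathrm{EX}^a$, $a\in\mathbb N$, all obey the same merging laws, and so do $\mathrm{EX}^*$ and $\mathrm{BC}$. Every law valid in $\mathrm{BC}$ is valid in $\mathrm{EX}$, but some law valid in $\mathrm{EX}$ fails in $\mathrm{BC}$. The same holds for the systems $\mathrm{suit}_\tau(J^1,I)$.*

*Proof.* By Theorem 3 it suffices to find an ancestor graph which is not a monotone ancestor graph. Let $H$ have the vertices $v_1,\dots,v_7$. Let $v_1,v_2,v_3,v_5$ be pairwise adjacent, and add the edges $v_4v_5$, $v_1v_7$ and $v_6v_7$.

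Take the tree with the two branches

$$v_1\sqsubset v_2\sqsubset v_3\sqsubset v_4\sqsubset v_5\qquad\text{and}\qquad v_1\sqsubset v_6\sqsubset v_7 .$$

Join $v_4$ and $v_6$ to none of their ancestors, and every other node to all of its ancestors. This gives $H$, so $H$ is an ancestor graph.

Assume now that $H$ is the graph of a monotone conflict relation $\prec$ on some forest. Since $\prec$ is transitive, its direction alternates along every induced path. The induced path $v_4,v_5,v_1,v_7,v_6$ leaves two cases.

*Case (i).* $v_5\prec v_4$, $v_5\prec v_1$, $v_7\prec v_1$ and $v_7\prec v_6$. Then $v_5$ and $v_7$ both lie below $v_1$ and are comparable. By (D), either $v_5\prec v_6$ or $v_7\prec v_4$. Neither pair is an edge.

*Case (ii).* $v_4\prec v_5$. The induced paths $v_4,v_5,v_i$ give $v_i\prec v_5$ for $i=1,2,3$. So $v_1,\dots,v_4$ lie on one branch. Write $v_1,v_2,v_3$ in their order as $x\prec y\prec z$. If $v_4\sqsubset y$, then $v_4\prec z$ by (D). If $y\sqsubset v_4$, then $x\prec v_4$ by (U). But $v_5$ is the only neighbour of $v_4$. □

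The difference can be stated concretely. Attach a class of recursive functions to each vertex of $H$, such that the union over each independent set is learnable. For EX the seven classes can always be cut into finitely many pieces with the following property: however one piece of each class is chosen, the two pieces on some edge of $H$ have a learnable union. To see this, apply Theorem 1 to the unions over independent sets and cut along the fibres of $c$. A choice of non-empty pieces without such an edge would give a map from $H$ to $\Gamma_n$ preserving both adjacency and non-adjacency, which Proposition 3 excludes. For BC, Theorem 2 yields seven classes which cannot be cut in this way.

A merging law is a first-order sentence about a system ordered by inclusion, with points represented by atoms. Hence the partial orders $(\mathrm{EX},\subseteq)$ and $(\mathrm{BC},\subseteq)$ are not elementarily equivalent. In particular, no permutation of $\mathcal R$, computable or not, transforms EX into BC.

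In the uniform model the size of the recursive cores gives an infinite sequence of further separations.

**Theorem 5.** *Let $I\in\mathcal I$.*

1. *For every finite $k\ge1$, each law valid in $\mathrm{suit}_\tau(J^{k+1},I)$ is valid in $\mathrm{suit}_\tau(J^k,I)$, but not conversely.*
2. *Every graph is a pattern of $\mathrm{suit}_\tau(I,I)$. So the laws of this system are exactly those valid in all graphs, and they do not depend on $I$.*

*Proof.* Suppose that deleting a vertex $v$ from a graph $G$ leaves a $k$-quotient of some $H$. Add to $H$ a disjoint star with one leaf for each neighbour of $v$. Map its centre to $v$ and its leaves to these neighbours. A star is a monotone ancestor graph, so

$$G-v\in\mathcal G_k(I)\ \Longrightarrow\ G\in\mathcal G_{k+1}(I). \tag{3}$$

By induction every graph belongs to $\mathcal G_\infty(I)$. With Theorem 3 this proves part 2.

Now fix a finite $k$. A graph in $\mathcal G_k(I)$ on $\nu$ given vertices comes from a forest with at most $k\nu$ nodes. By (D) it is determined by naming, for each node, its parent, its highest $\prec$-predecessor (where these exist) and its image. So there are at most $(k\nu+1)^{3k\nu+1}$ such graphs. For large $\nu$ this is less than $2^{\nu(\nu-1)/2}$.

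Hence some graph lies outside $\mathcal G_k(I)$. By (3), one with the fewest vertices belongs to $\mathcal G_{k+1}(I)$. By Theorem 3 some law valid in $\mathrm{suit}_\tau(J^k,I)$ fails in this graph, and therefore fails in $\mathrm{suit}_\tau(J^{k+1},I)$. The positive assertion follows from $\mathcal G_k(I)\subseteq\mathcal G_{k+1}(I)$. □
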